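# On the optimal speed of the (1+1)-ES when the noise is proportional to the step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia and Auger showed that the scale-invariant $(1+1)$-ES converges prematurely on the sphere when the noise is proportional to the step-size, lower bounded and sometimes negative. The scale-invariant rule is the optimal one without noise. We ask what the optimal rule achieves with this noise. We prove that premature convergence can be avoided with probability one, but that no step-size rule converges linearly: the best decrease of $\ln\|X_n\|$ is of order $n/\sqrt{\ln n}$. We also determine the constant. On smooth strongly convex functions, with noise scaled by the squared step-size, it equals $1/(2\sqrt\pi)$ for every dimension, Hessian and noise strength, gaussian noise included. In the original model it is given by a one-dimensional control problem, which we solve for weak noise.

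## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by sampling gaussian perturbations of a parent $X_n$. Their speed depends on the rule that sets the standard deviation $\sigma_n$, or step-size. Without noise, $\ln\|X_n\|$ decreases at best linearly in $n$ [6, 12]. On the sphere, the best rate of the $(1+1)$-ES is obtained by the scale-invariant rule $\sigma_n=\sigma\|X_n\|$ [7, Theorem 1]. For this reason that rule also serves as the benchmark in noisy environments.

When the accuracy of an evaluation can be chosen, it is natural to tie it to the step-size. For a function $f$ that grows like $\|x\|^p$, one then observes

$$f(x)+\sigma_n^p\,\mathcal B, \tag{1}$$

where $\mathcal B$ is an independent noise. Adaptive control of the noise level in ESs was studied by Teytaud and Auger [11], and an accuracy proportional to the squared step is standard in stochastic trust-region methods [4].

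The case $f(x)=\|x\|$, $p=1$, is the model **pss** of Jebalia and Auger [7], which goes back to an approximation of Arnold and Beyer [1]. For the scale-invariant rule and lower bounded noise, Theorem 3 of [7] gives linear convergence if the noise is positive. If the noise can be negative, it gives almost sure convergence to a non-optimal point.

In the second case the benchmark rule does not even find the optimum. This raises the question studied here: *is the rule or the model responsible, and what is the best speed over all step-size rules?* We show that the rule is responsible for premature convergence, while the model is responsible for a loss of exactly a factor $\sqrt{\ln n}$.

Later work on the noisy scale-invariant $(1+1)$-ES [8, 9] treats noise proportional to the fitness of the offspring, where negative fitness values cause divergence. Cauwet [3] obtains linear convergence with resampling when the noise vanishes faster than the fitness. The lower bound of [2] concerns noise that does not vanish. To our knowledge, no bound valid for all rules was known for (1) beyond the linear one. We borrow from [7, 8] the idea of following the normalized noise of the parent, and the observation that a negative stored fitness changes the dynamics for good.

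Section 2 defines the algorithm and states the results. Section 3.1 collects basic tools, and Section 3.2 proves the bound for all rules. Section 3.3 controls the noise of the parent. Sections 3.4 and 3.5 identify the optimal constants, and Section 3.6 removes premature convergence.

## 2 The (1+1)-ES with an arbitrary step-size rule

Let $(\mathcal F_n)$ be a filtration. The pair $(\mathcal N_n,\mathcal B_n)$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. It is distributed as $(\mathcal N,\mathcal B)$, where $\mathcal N$ is standard normal in $\mathbb R^d$ and independent of $\mathcal B$. A *rule* is any sequence of $\mathcal F_n$-measurable variables $\sigma_n>0$. It may therefore use the whole past, the function and the location of the optimum.

We fix $X_0\neq0$ and $F_0=f(X_0)$. The offspring and its noisy fitness are

$$\tilde X_n=X_n+\sigma_n\mathcal N_n,\qquad \tilde F_n=f(\tilde X_n)+\sigma_n^p\mathcal B_n .$$

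We set $(X_{n+1},F_{n+1})=(\tilde X_n,\tilde F_n)$ if $\tilde F_n\le F_n$, and $(X_{n+1},F_{n+1})=(X_n,F_n)$ otherwise. The parent is never reevaluated. Almost surely $X_n\ne0$ for all $n$. We write

$$s_n=\frac{\sigma_n}{\|X_n\|},\qquad b_n=F_n-f(X_n),\qquad \tau=\inf\{n:F_n<0\},$$

and $x^\pm=\max(\pm x,0)$. The speed will be measured by

$$\chi_n=\frac{\sqrt{\ln n}}{n}\,\ln\|X_n\| .$$

### 2.1 Assumptions and a control problem

The following assumptions hold throughout, with $p\ge1$.

**Assumption 1.**

1. $\ell\|x\|^p\le f(x)\le L\|x\|^p$ for some constants $0<\ell\le L$.
2. Outside the origin, $f$ is $C^1$ and $\nabla f\neq0$.
3. There is a function $f_0$, positively homogeneous of degree $p$ and $C^1$ outside the origin, such that $\nabla f(x)-\nabla f_0(x)=o(\|x\|^{p-1})$ as $x\to0$.

This covers $\|x\|^p$. With $p=2$ it covers, after translation of the optimum and of its value, every $C^2$ function whose Hessian lies between two positive multiples of the identity.

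**Assumption 2.** $P(\mathcal B<0)>0$, and $E\exp(c_0(\mathcal B^-)^2)<\infty$ for some $c_0>0$.

This covers gaussian noise, and every noise for which [7] obtains premature convergence. Let $m\in[-\infty,0)$ be the infimum of the support of $\mathcal B$.

For $p=1$ we need the analogue of the algorithm on a linear function, with step-size at most one. Its state $w\in\mathbb R$ is the noise of the parent. One chooses $a\in(0,1]$, then draws $\mathcal B$ and an independent standard normal $G$. If $a(G+\mathcal B)\le w$, one gains $-aG$ and moves to the state $a\mathcal B$. Otherwise nothing changes.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(y)=E\phi(y-\mathcal B)$. The expected gain and the transition kernel are

$$r(w,a)=a\,\psi(w/a),\qquad P_aV(w)=V(w)+E\big[\Phi(w/a-\mathcal B)\,(V(a\mathcal B)-V(w))\big].$$

The best expected gain in $t$ steps, over all non-anticipating policies, is given by

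$$V_0=0,\qquad V_{t}(w)=\sup_{0<a\le1}\{r(w,a)+P_aV_{t-1}(w)\}. \tag{2}$$

### 2.2 Main results

**Theorem 1 (No rule converges linearly).** *For every rule, almost surely,*

$$\liminf_{n\to\infty}\chi_n\ \ge\ -\frac1{2\sqrt\pi}.$$

*Moreover $P(\tau<\infty)>0$, and almost surely on $\{\tau<\infty\}$ one has $\liminf \ln\|X_n\|/\ln n\ge-1/d$.*

The second statement shows that no rule is faster than polynomial with probability one. An exceptional event in the next two theorems is therefore unavoidable.

For a large integer $n_0$, define

$$\lambda_n=\sqrt{2\ln(n+n_0)},\qquad \epsilon_n=\frac1{\ln\lambda_n},\qquad \bar s_n=\frac{1-2\epsilon_n}{\lambda_n}.$$

**Theorem 2 (Optimal speed for $p>1$).** *Let $p>1$ and $\delta>0$. For $n_0$ large enough, the rule $\sigma_n=\bar s_n\|X_n\|$ satisfies, with probability at least $1-\delta$,*

$$\lim_{n\to\infty}\chi_n=-\frac1{2\sqrt\pi}.$$

*If $f(x)=\|x\|^p$ and $E\exp(c_0\mathcal B^2)<\infty$, the same holds for a rule that uses only observed quantities:*

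$$\sigma_n=(1-\epsilon_{k(n)})\,\bar s_n\,|F_n|^{1/p}, \tag{3}$$

*where $k(n)$ is the generation at which the current parent was accepted, and $k(n)=0$ for the initial parent.*

Thus the optimal number of evaluations needed to reach distance $\varepsilon$ is asymptotic to $2\sqrt\pi\,\ln(1/\varepsilon)\sqrt{\ln\ln(1/\varepsilon)}$.

**Theorem 3 (Optimal speed for the model pss).** *Let $f(x)=\|x\|$ and $m>-\infty$. The limit $\gamma=\lim_T V_T(0)/T$ exists, and $0<\gamma\le\max\psi$. Furthermore:*

1. *Every rule satisfies $\liminf\chi_n\ge-\gamma/\sqrt2$ almost surely.*
2. *For every $\delta>0$, some rule satisfies $\limsup\chi_n\le-\gamma/\sqrt2+\delta$ with probability at least $1-\delta$.*
3. *If $|\mathcal B|\le1/8$, then $\gamma=\int\psi\,d\mu$, where $\mu$ is the unique invariant probability measure of $P_1$ on $[-1/8,1/8]$.*

This constant does not depend on $d$ either. For non-constant noise, $\max\psi<1/\sqrt{2\pi}$, so it is strictly smaller than $1/(2\sqrt\pi)$.

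**Theorem 4 (Premature convergence is avoidable).** *If $m>-\infty$, the rules of Theorems 2 and 3 can be modified so that, in addition to their stated properties, $X_n\to0$ almost surely.*

## 3 Bounds and stability

### 3.1 Basic tools

We use three standard facts; see [13] for the first two.

- (Lévy's Borel–Cantelli lemma.) If $A_n\in\mathcal F_{n+1}$, then almost surely, finitely many $A_n$ occur if and only if $\sum P(A_n|\mathcal F_n)<\infty$.
- A martingale whose increments have bounded second moments is almost surely $o(n^{2/3})$.
- $P(\|\mathcal N\|>\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$.

The letters $c,C$ denote positive constants that may change from line to line. Put $u_n=(2\ln(n+2))^{-1/2}$. This sequence varies slowly and $\bar s_n\sim u_n$, so

$$\sum_{k<n}\big(|u_k-u_n|+|\bar s_k-u_n|\big)=o(nu_n). \tag{4}$$

In a sum of $n$ bounded terms, the weights $u_k$ or $\bar s_k$ can thus be replaced by $u_n$ at a cost $o(nu_n)$.

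**Lemma 1.** *As $s\to0$, $s^{-1}\ln\|e_1+s\mathcal N\|$ converges in $L^2$ to the first coordinate of $\mathcal N$.*

*Proof.* The convergence holds pointwise. On $\{s\|\mathcal N\|\le1/2\}$ the variable is dominated by $2\|\mathcal N\|$. The complement has probability $O(e^{-c/s^2})$. Also $E\ln^4\|e_1+s\mathcal N\|=O(s^{-d})$, because $e_1+s\mathcal N$ has density at most $s^{-d}$. By Cauchy–Schwarz, the complement contributes $o(1)$. □

**Lemma 2.** *Let $R>0$ and $g(x)=\|x\|^{1-p}\nabla f(x)$. There are constants with $0<g_-\le\|g(x)\|\le g_+$ for $0<\|x\|\le R$. Uniformly in such $x$,*

$$\|x\|^{-p}\big(f(x+\|x\|y)-f(x)\big)=\langle g(x),y\rangle+o(\|y\|)\qquad(y\to0). \tag{5}$$

*Moreover $\liminf_{x\to0}\|x\|\,\|\nabla f(x)\|/f(x)\ge p$.*

*Proof.* Integration along rays gives $f-f_0=o(\|x\|^p)$, hence $f_0\ge\ell\|x\|^p$. Euler's identity $\langle x,\nabla f_0\rangle=pf_0$ shows that $\nabla f_0\ne0$ outside the origin. It also gives $\langle x,\nabla f(x)\rangle/f(x)\to p$, which proves the last claim.

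Extend the map $(t,v)\mapsto t^{1-p}\nabla f(tv)$ by $\nabla f_0(v)$ at $t=0$. It is continuous and non-vanishing on the compact set $[0,R]\times\{1/2\le\|v\|\le2\}$. This gives $g_\pm$, and uniform continuity gives (5). □

### 3.2 Negative fitness values: the bound for all rules

A run that stores a negative value is slow. A run that never does so must take small steps.

**Proposition 1.** *Almost surely on $\{\tau<\infty\}$, $\liminf\ln\|X_n\|/\ln n\ge-1/d$.*

*Proof.* Fix $\eta>0$ and $\beta>1/d$. Let $A_n$ be the event that $F_n\le-\eta$, that the offspring is accepted, and that $\|\tilde X_n\|\le n^{-\beta}$. Since $f\ge0$, this requires $\mathcal B_n^-\ge\eta\sigma_n^{-p}$. Independence, the bound on the gaussian density and Markov's inequality give

$$P(A_n|\mathcal F_n)\le C\Big(\frac{n^{-\beta}}{\sigma_n}\Big)^d\cdot\frac{\sigma_n^d\,E[(\mathcal B^-)^{d/p}]}{\eta^{d/p}} .$$

The step-size cancels and the bound is summable. So if $F_n$ ever falls below $-\eta$, every offspring accepted at a large time $k$ has norm greater than $k^{-\beta}$. Hence $\|X_n\|\ge n^{-\beta}$ for large $n$. Let $\eta\downarrow0$ and $\beta\downarrow1/d$ along sequences. □

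**Proposition 2.** *One has $P(\tau=1)>0$. Almost surely on $\{\tau=\infty\}$, $s_n\to0$ and, for every $A>1$,*

$$\#\{k\le n:\ s_k>Au_k\}=O(n^{1/A}).$$

*In particular $\limsup\sum_{k<n}s_k/(nu_n)\le1$ on this event.*

*Proof.* Choose $\rho>0$ with $P(\mathcal B<-L\rho^p)>0$. If $\|X_n/\sigma_n+\mathcal N_n\|\le\rho$ and $\mathcal B_n<-L\rho^p$, then $F_{n+1}\le\tilde F_n<0$. Given $\mathcal F_n$, this has probability at least

$$c\exp\big(-\tfrac12(1/s_n+\rho)^2\big).$$

Taking $n=0$ proves the first claim. By Lévy's lemma these quantities are summable on $\{\tau=\infty\}$. Therefore $s_n\to0$, and then $\sum_k\exp(-A/(2s_k^2))<\infty$ for every $A>1$. Each $k\le n$ with $s_k>Au_k$ contributes at least $(n+2)^{-1/A}$ to this series, which gives the counting bound. The last claim follows from (4) and the boundedness of $(s_k)$. □

*Proof of Theorem 1.* By Propositions 1 and 2, it remains to bound $\chi_n$ on $\{\tau=\infty\}$. Put

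$$\Delta_k=\ln\frac{\|X_k\|}{\|X_{k+1}\|},\qquad \Delta_k^*=\Big(\ln\frac{\|\tilde X_k\|}{\|X_k\|}\Big)^-,$$

so that $\Delta_k\le\Delta_k^*$. By isotropy and Lemma 1, $E[\Delta_k^*|\mathcal F_k]=s_k(1/\sqrt{2\pi}+o(1))$ as $s_k\to0$. The conditional second moments are bounded when $s_k$ is below some constant $s_*$. Hence

$$\sum_{k<n}\big(\Delta^*_k-E[\Delta^*_k|\mathcal F_k]\big)\mathbf 1_{\{s_k\le s_*\}}=o(n^{2/3}).$$

Proposition 2 now gives $\limsup\sum_{k<n}\Delta_k/(nu_n)\le1/\sqrt{2\pi}$. Since $u_n\sim1/\sqrt{2\ln n}$, this is the claim. □

### 3.3 Stability of the noise of the parent

In this section either $p>1$, or $p=1$ and $m>-\infty$. Avoiding negative values is not sufficient for attaining the bound. With $s_n=\bar s_n$, some offspring land much closer to the optimum than their parent. They carry a noise that is large at their own scale, and may be hard to replace. We show that such parents occupy a negligible fraction of the time.

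Let $c_1=c_0^{-1/2}$ and

$$E_k=\{\|\mathcal N_k\|\le\lambda_k+\sqrt d+1,\ \ \mathcal B_k^-\le c_1\lambda_k\},\qquad\Gamma_n=\bigcap_{k<n}E_k,\qquad\Gamma=\bigcap_kE_k .$$

Since $P(E_k^c)\le e^{-\lambda_k}(k+n_0)^{-1}+C(k+n_0)^{-2}$, we have $P(\Gamma)\to1$ as $n_0\to\infty$. For large $n_0$ and all $k$,

$$\frac1{2\lambda_k}\le\bar s_k\le u_k,\qquad 0\le\bar s_{k+1}^{-2}-\bar s_k^{-2}\le\frac4{k+n_0},\qquad \bar s_k\|\mathcal N_k\|\le1-\epsilon_k\ \text{ on }E_k. \tag{6}$$

Consider a rule with $s_k\le\bar s_k$ for all $k$. If $E_k$ holds and the offspring is accepted, then

$$\frac{b_{k+1}^\pm}{\|X_{k+1}\|^p}\le\frac{\bar s_k^p\,\mathcal B_k^\pm}{(1-\bar s_k\|\mathcal N_k\|)^p}. \tag{7}$$

For the negative part, the right side is at most $z_k$, where $z_k=c_1\lambda_k(\bar s_k/\epsilon_k)^p$ if $p>1$ and $z_k=|m|\bar s_k/\epsilon_k$ if $p=1$. For large $n_0$ we have $z_k\le\epsilon_k\le\epsilon_0\le\ell/2$ for all $k$. Consequently, on $\Gamma_n$,

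$$b_n^-\le\epsilon_0\|X_n\|^p,\qquad \tfrac\ell2\|X_n\|^p\le F_n\le F_0. \tag{8}$$

Thus $\tau=\infty$ on $\Gamma$, and Lemma 2 applies with $R=(2F_0/\ell)^{1/p}$.

Define

$$W_n=\frac{b_n^-}{\bar s_n\|X_n\|^p}.$$

Let $K>0$ be arbitrary if $p>1$, and let $K=4|m|$ if $p=1$. Call a rule *$K$-admissible* if $s_n\le\bar s_n$ always, and $s_n\ge\bar s_n/2$ whenever $W_n>K$.

**Proposition 3.** *Let $n_0$ be large enough, independently of $K$ and of the rule. For every $K$-admissible rule, almost surely on $\Gamma$, the set $\{n:W_n>K\}$ has density zero.*

*Proof.* We use a drift argument in the manner of [10], with

$$h(w)=\big(e^{\Lambda w^2}-e^{\Lambda K^2/4}\big)^+,\qquad\Lambda=16/g_-^2 .$$

*Step 1: replacing a parent.* Let $\pi_n$ be the probability of acceptance given $\mathcal F_n$. We claim that

$$\pi_n\ge c\,e^{-\Lambda W_n^2}\qquad\text{on }\Gamma_n\cap\{W_n>K\}. \tag{9}$$

Put $g=g(X_n)$ and $t=3+4W_n/g_-$. Suppose that $\mathcal B_n\le0$ and that $\mathcal N_n$ is within distance $1$ of $-tg/\|g\|$. Then

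$$\langle g,\mathcal N_n\rangle\le-g_-(t-1),\qquad\|\mathcal N_n\|\le t+1\le2(t-1).$$

By (8), $s_n\|\mathcal N_n\|\le4\bar s_0+4\epsilon_0/g_-$. For large $n_0$, the remainder in (5) is therefore at most $g_-s_n\|\mathcal N_n\|/4$. Hence

$$f(\tilde X_n)-f(X_n)\le-\tfrac12g_-s_n(t-1)\|X_n\|^p\le-2s_nW_n\|X_n\|^p\le-b_n^-,$$

and the offspring is accepted. The event considered has probability at least $ce^{-(t+1)^2/2}$, and $(t+1)^2/2\le16+\Lambda W_n^2$. This proves (9).

*Step 2: accepted offspring.* On $E_n$, let $\hat W_n$ be the right side of (7), for the negative part and $k=n$, divided by $\bar s_{n+1}$. Outside $E_n$, let $\hat W_n=0$. This variable is independent of $\mathcal F_n$, and $W_{n+1}\le\hat W_n$ after an acceptance on $E_n$. We claim that

$$E\,h(\hat W_n)=O(\ln^{-2}n). \tag{10}$$

The event $\{\bar s_n\|\mathcal N_n\|>1/3\}$ has probability $O(e^{-c/\bar s_n^2})$, and $h(\hat W_n)\le\exp(\Lambda\epsilon_n^2/\bar s_{n+1}^2)$ always. As $\epsilon_n\to0$, this event contributes $O(e^{-c/(2\bar s_n^2)})$.

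Now consider its complement, with $n$ large. If $p=1$, then $\hat W_n\le2|m|=K/2$, so $h(\hat W_n)=0$. If $p>1$, then $\hat W_n\le C\bar s_n^{p-1}\mathcal B_n^-$, and the contribution is at most

$$E\big[e^{c_0(\mathcal B^-)^2/2};\ \mathcal B^->c\,\bar s_n^{1-p}\big]=O\big(\exp(-c'\bar s_n^{2-2p})\big)$$

for some $c'>0$. All these bounds are $O(\bar s_n^4)$, which proves (10).

*Step 3: drift.* After a rejection on $\Gamma_n$, (6) and (8) give

$$0\le W_{n+1}^2-W_n^2\le\frac{4\epsilon_0^2}{n+n_0},\qquad e^{\Lambda W_{n+1}^2}\le(n+1+n_0)^{8\Lambda\epsilon_0^2}.$$

For large $n_0$ the last exponent is at most $1/2$, so $h(W_{n+1})\le h(W_n)+O(n^{-1/2})$. Together with (10),

$$E[h(W_{n+1})\mathbf 1_{\Gamma_{n+1}}|\mathcal F_n]\le(1-\pi_n)\,h(W_n)\mathbf 1_{\Gamma_n}+O(\ln^{-2}n),$$

with a deterministic error term. By (9), $\pi_nh(W_n)\ge c(1-e^{-3\Lambda K^2/4})$ on $\Gamma_n\cap\{W_n>K\}$. Each $h(W_n)\mathbf 1_{\Gamma_n}$ is bounded, so we may take expectations and sum:

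$$E\,J_n=O(n/\ln^2n),\qquad\text{where } J_n=\sum_{k<n}\mathbf 1_{\Gamma_k\cap\{W_k>K\}}.$$

Thus $\sum_i2^{-i}J_{2^i}$ has finite mean, and $2^{-i}J_{2^i}\to0$ almost surely. By monotonicity, $J_n/n\to0$. □

### 3.4 Degree $p>1$: the bound is attained

*Proof of Theorem 2.* Take any rule with $\bar s_n/2\le s_n\le\bar s_n$. It is $K$-admissible for every $K>0$. For $M>0$ put

$$G_n=-\frac{\langle g(X_n),\mathcal N_n\rangle}{\|g(X_n)\|},\qquad Y_n=G_n^+\,\mathbf 1_{\{\|\mathcal N_n\|+|\mathcal B_n|\le M\}},\qquad \kappa_n=\frac{s_n}{\bar s_n}\cdot\frac{\|X_n\|\,\|\nabla f(X_n)\|}{f(X_n)} .$$

By isotropy, the $Y_n$ are independent and identically distributed. They are bounded, and $EY_0\to1/\sqrt{2\pi}$ as $M\to\infty$.

We work on $\Gamma$, where $g_-/(2L)\le\kappa_n\le g_+/\ell$. If $Y_n>0$, then (5) and $s_n^p=o(\bar s_n)$ give

$$\tilde F_n=f(X_n)\big(1-\bar s_n\kappa_nY_n+o(\bar s_n)\big).$$

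If $W_n\le K$, then $F_n\ge f(X_n)(1-K\bar s_n/\ell)$. Since $0<F_{n+1}=\min(F_n,\tilde F_n)$, in all cases

$$\ln F_n-\ln F_{n+1}\ge\bar s_n\big(\kappa_nY_n\mathbf 1_{\{W_n\le K\}}-K/\ell-o(1)\big).$$

We sum this inequality, using (4), Proposition 3 and the law of large numbers. Letting $K\to0$ and $M\to\infty$ along sequences, we obtain

$$\liminf_{n\to\infty}\frac{-\ln F_n}{nu_n}\ge\frac{\liminf\kappa_n}{\sqrt{2\pi}}\qquad\text{almost surely on }\Gamma. \tag{11}$$

The right side is positive. Hence $F_n\to0$, so $k(n)\to\infty$, and $X_n\to0$ by (8).

If moreover $s_n/\bar s_n\to1$, Lemma 2 now gives $\liminf\kappa_n\ge p$. Then (8) and (11) yield $\limsup\chi_n\le-1/(2\sqrt\pi)$, and Theorem 1 gives the limit. This settles the first rule.

For the second rule, apply the above to the rule obtained from (3) by clipping $s_n$ to $[\bar s_n/2,\bar s_n]$. Let

$$\Gamma'=\Gamma\cap\{|\mathcal B_k|\le c_1\lambda_k\text{ for all }k\}.$$

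Its probability also tends to $1$ as $n_0\to\infty$. On $\Gamma'$, (7) gives $|b_n|\le\epsilon_{k(n)}\|X_n\|^p$, so the value (3) satisfies

$$\tfrac12\le(1-\epsilon_{k(n)})^2\le s_n/\bar s_n\le1.$$

Thus on $\Gamma'$ the clipping is never active, and $s_n/\bar s_n\to1$. □

### 3.5 Model pss: the optimal constant

Here $f(x)=\|x\|$ and $m>-\infty$. The noise now has the same order as the progress, however small the step-size.

Clearly $0\le V_t\le t$. By induction and Fatou's lemma, the expression maximized in (2) is lower semicontinuous in $(w,a)$, and so is $V_t$. The supremum can therefore be restricted to rational $a$. In particular, nearly optimal actions can be chosen as Borel functions of $w$.

**Proposition 4.** *There is $\gamma\in(0,\max\psi]$ such that, for every $M>0$,*

$$\lim_{T\to\infty}\frac1T\sup_{w\in\mathbb R}V_T(w)=\lim_{T\to\infty}\frac1T\inf_{w\ge-M}V_T(w)=\gamma .$$

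*Proof.* The sequence $\sup_wV_T(w)$ is subadditive, so the first limit exists. It is at most $\sup r=\max\psi$.

Under the constant action $a=1$, started at $0$, the state stays in $[m,\infty)$. At each step it moves into $[m,0]$ with probability at least $P(G\le m,\mathcal B\le0)>0$. Since $\psi$ has a positive minimum on $[m,0]$, we get $\gamma>0$.

For the second limit we use a coupling. Fix $\eta\in(0,1)$, and enlarge $M$ so that $M\ge|m|$ and $\phi(M-|m|)\le\eta$. Call a step *productive* if $a\ge\eta$ and $w\ge-M$. Every other step has $r(w,a)\le\eta$.

Run a first copy of the process from any $w^*$ under any policy. Run a second copy from $w\ge-M$ with the same actions and the same draws. The second copy stays in $[-M,\infty)$. At a productive step of the first copy, the event $\{G+\mathcal B\le-M/\eta\}$ makes both copies accept, after which they coincide. This event has a fixed probability $q>0$. So the expected number of productive steps up to coalescence is at most $1/q$. As $0\le r\le1$,

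$$V_T(w)\ge V_T(w^*)-\eta T-1/q .$$

Take the supremum over $w^*$, divide by $T$, and let $T\to\infty$ and then $\eta\to0$. □

*Proof of Theorem 3, parts 1 and 2.*

*Comparison with the control problem.* Let $D_s=(\|e_1+s\mathcal N\|-1)/s$. Given $\mathcal F_k$, the variable $(\|\tilde X_k\|-\|X_k\|)/\sigma_k$ has the law of $D_{s_k}$. The offspring is accepted exactly when this variable is at most $b_k/\sigma_k-\mathcal B_k$.

As $s\to0$, $D_s$ tends to the first coordinate $G$ of $\mathcal N$, which has a bounded density. So the probability that exactly one of $\{D_s\le y\}$ and $\{G\le y\}$ occurs tends to $0$ uniformly in $y$. With Lemma 1, this gives a non-decreasing function $\omega$, with $\omega(0+)=0$, such that

$$\big|E[\Delta_k|\mathcal F_k]-s_k\psi(b_k/\sigma_k)\big|\le s_k\,\omega(s_k), \tag{12}$$

$$\big|E[V(b_{k+1}/U)|\mathcal F_k]-P_{\sigma_k/U}V(b_k/U)\big|\le T\omega(s_k). \tag{13}$$

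Here $U>0$ is any $\mathcal F_k$-measurable variable, and $V$ is any Borel function with values in $[0,T]$. By (12), Proposition 2 and the martingale argument used for Theorem 1,

$$\ln\|X_n\|=-\Sigma_n+o(nu_n)\ \text{ on }\{\tau=\infty\},\qquad \Sigma_n=\sum_{k<n}s_k\psi(b_k/\sigma_k). \tag{14}$$

*Blocks.* Fix an integer $T$ and constants $A>1$, $\theta>0$. Cut time into blocks $[j,j+T)$ with $j\in T\mathbb N$. For $k$ in the block starting at $j$, put

$$U_j=\theta u_j\|X_j\|,\qquad a_k=\sigma_k/U_j,\qquad w_k=b_k/U_j .$$

Then

$$s_k\psi(b_k/\sigma_k)=\theta u_j\,\frac{\|X_j\|}{\|X_k\|}\,r(w_k,a_k). \tag{15}$$

Call a block *regular* if $s_k\le Au_k$ and $\|\mathcal N_k\|\le u_k^{-1/2}$ throughout. In a regular block, $\|X_k\|/\|X_j\|=1+O(u_j^{1/2})$.

On $\{\tau=\infty\}$, irregular blocks have density zero, by Proposition 2 and the law of large numbers. They contribute $o(nu_n)$ to $\Sigma_n$. Indeed, the indices with $s_k>Au_k$ contribute $O(n^{1/A})$ in total, and each other index contributes at most $Au_k$.

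*Part 1.* Take any rule, and let $\theta=A^2$. Let $S_j$ be the sum of $r(w_k,a_k)$ over the block, stopped just before the first index with $a_k>1$ or $s_k>Au_k$. Backward induction using (2), (13) and $V_t\ge0$ gives

$$E[S_j|\mathcal F_j]\le V_T(w_j)+T^2\omega(Au_j).$$

Since $0\le S_j\le T$, the averages of the $S_j$ almost surely have upper limit at most $\sup V_T$. In a regular block with $j$ large, $a_k\le(1+o(1))/A$, so the sum is not stopped. By (15) and (4),

$$\limsup\frac{\Sigma_n}{nu_n}\le\frac{A^2}{T}\sup_wV_T(w)\qquad\text{on }\{\tau=\infty\}.$$

Let $A\downarrow1$ and $T\to\infty$, and use (14) and Proposition 4. Proposition 1 covers the event $\{\tau<\infty\}$.

*Part 2.* Take $A=2$, $\theta\in(1/2,1)$ and $K=4|m|$. Choose $n_0$ as in Proposition 3, with $P(\Gamma)\ge1-\delta$. For $t\le T$, let $\alpha_t(w)$ be a Borel choice of action that attains (2) within $1/T$.

In each block, use $\sigma_k=\alpha_{j+T-k}(w_k)\,U_j$ until the first index at which $W_k>K$ or at which this choice would give $s_k>\bar s_k$. If there is such an index, call the block *interrupted*, and use $s_k=\bar s_k$ from there to the end of the block. This rule is $K$-admissible.

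In a regular block with $j$ large, the proposed value of $s_k$ is at most $\theta u_j(1+o(1))<\bar s_k$. By Proposition 3, interrupted blocks therefore have density zero on $\Gamma$.

Let $S_j$ be the sum of $r(w_k,a_k)$ before the interruption, plus a bonus $T$ if the block is interrupted. Since $V_t\le T$, backward induction using (13) gives

$$E[S_j|\mathcal F_j]\ge V_T(w_j)-1-T^2\omega(\bar s_j).$$

If $W_j>K$, then $S_j=T$. Otherwise $w_j\ge-2K$, by (6). As $0\le S_j\le2T$, the averages of the $S_j$ almost surely have lower limit at least $\inf_{w\ge-2K}V_T(w)-1$.

On $\Gamma$, discarding the interrupted and the irregular blocks does not change this lower limit. All terms of $\Sigma_n$ are non-negative, so (15) and (4) give

$$\liminf\frac{\Sigma_n}{nu_n}\ge\frac\theta T\Big(\inf_{w\ge-2K}V_T(w)-1\Big)\qquad\text{on }\Gamma.$$

By Proposition 4, the right side tends to $\gamma$ as $\theta\uparrow1$ and $T\to\infty$. We conclude with (14). □

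*Proof of Theorem 3, part 3.* The interval $I=[-1/8,1/8]$ is invariant under all actions. For $w\in I$, the measure $P_1(w,\cdot)$ dominates $\Phi(-1/4)$ times the law of $\mathcal B$. So $P_1$ is uniformly ergodic on $I$ [10], with a unique invariant probability $\mu$. Let $\gamma_1=\int\psi\,d\mu$; then $\gamma_1\ge\phi(1/4)>0.38$.

The function $H=\sum_{k\ge0}(P_1^k\psi-\gamma_1)$ is bounded on $I$. It satisfies $Q(w,1)=\gamma_1$, where

$$Q(w,a)=a\psi(w/a)+E\big[\Phi(w/a-\mathcal B)(H(a\mathcal B)-H(w))\big].$$

Solving this equation for $H(w)$ shows that $H$ is $C^1$. Differentiating it gives

$$H'(w)\,E\Phi(w-\mathcal B)=\psi'(w)+E\big[\phi(w-\mathcal B)(H(\mathcal B)-H(w))\big].$$

We have $\phi\le0.4$, $|\phi'(y)|\le0.4|y|$ and $\Phi(-1/4)\ge0.4$. Hence $0.4\|H'\|_\infty\le0.1+0.1\|H'\|_\infty$. So $\|H'\|_\infty\le1/3$, and $H$ oscillates by at most $1/12$ on $I$.

For $a\le1/2$ this gives $Q(w,a)\le0.2+1/12<\gamma_1$. For $a\in[1/2,1]$ we have $|w/a|\le1/4$ and $|w/a^2|\le1/2$, so

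$$\partial_aQ(w,a)\ge\phi(3/8)-\frac14\cdot0.15-\frac12\cdot\frac{0.4}{12}-\frac18\cdot\frac13>0 .$$

Thus $\sup_aQ(w,a)=\gamma_1$, that is, $\sup_a\{r(\cdot,a)+P_aH\}=\gamma_1+H$ on $I$. By induction in (2), $|V_T-T\gamma_1-H|\le\|H\|_\infty$ on $I$. Hence $\gamma=\gamma_1$. □

### 3.6 Convergence with probability one

*Proof of Theorem 4.* Follow the given rule as long as $\Gamma_n$ holds; this event belongs to $\mathcal F_n$. Nothing changes on $\Gamma$, and there $X_n\to0$ almost surely. (In Theorem 3 we take $T$ large enough for the lower bound on $\Sigma_n/(nu_n)$ to be positive.)

Once $\Gamma_n$ fails, use $s_n=1$ until time $\tau$, which is then finite by Proposition 2. From $\tau$ on, use

$$\sigma_n^p=\frac{|F_n|+f(X_n)/2}{|m|}.$$

The acceptance condition becomes

$$f(\tilde X_n)+\sigma_n^p(\mathcal B_n-m)\le f(X_n)/2.$$

Its probability is positive and does not change between acceptances. So infinitely many acceptances occur, and each divides $f(X_n)$ by at least two. □

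## 4 Discussion and conclusion

We have determined the best speed of the $(1+1)$-ES without reevaluation when the noise follows the step-size. A gaussian mutation of relative size $s$ lands next to the optimum with probability about $e^{-1/(2s^2)}$. Such an offspring may receive a value below the true minimum, which limits the run to polynomial speed. Avoiding this for ever forces $s_n$ to be essentially at most $1/\sqrt{2\ln n}$. The situation recalls logarithmic cooling in simulated annealing [5], except that the series of rare-event probabilities must converge here, whereas it must diverge there.

This exponent involves only the Euclidean distance to the optimum, which explains why the dimension and the conditioning disappear from the constant. The statement is asymptotic for fixed $d$. The schedule $1/\sqrt{2\ln n}$ falls below the usual step-size of order $1/d$ only when $\ln n$ is of order $d^2$. So the results do not conflict with the infinite-dimensional analysis of [1].

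The obstruction relies on plain selection against a stored value. It does not apply with reevaluation, nor when a known lower bound is subtracted from the noise.

Two cases remain open. For $p=1$ and gaussian noise, Theorem 1 holds but we have no matching rule. We also do not know whether a rule that sees only the outcomes of comparisons can attain the constant $1/(2\sqrt\pi)$.
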